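# Trading Computation for Communication at a Near-Optimal Rate: Distributed Mini-Batch Proximal Steps with a Reused Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized loss minimization on $K$ machines, each of which processes $m$ examples between two communications. For $n$ examples and condition number $\kappa$, Yang's distributed dual coordinate ascent takes $\tilde O(n/(mK)+\kappa)$ rounds, and accelerated mini-batch methods take $\tilde O((n+\sqrt{n\kappa})/(mK)+\sqrt\kappa)$. We give an algorithm for a star network that takes

$$\tilde O\Big(1+\frac{n+\sqrt{n\kappa}}{mK}+\sqrt{\frac{\kappa}{m}}+\Big(\frac{\kappa}{K}\Big)^{1/3}\Big)$$

rounds for every $m$, every partition of the data into equal parts and all smooth convex losses. Messages have $O(d)$ entries in dimension $d$, and every process, including the center, handles $O(m)$ examples per round. If the network can only sum vectors, the last term becomes $\kappa^{1/3}$. For zero-respecting algorithms with $K\ge2$ and $\kappa^{1/3}\le m\le n/K$, we prove a lower bound that matches every term up to logarithmic factors.

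## 1 Introduction

When a training set is spread over a cluster, an optimizer pays both for the examples it processes and for the rounds in which the machines communicate. We ask how far the first cost can be exchanged for the second in the Regularized Loss Minimization (RLM) problem

$$\min_{w\in\mathbb R^d}P(w),\qquad P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\lambda g(w).\tag{1}$$

Here $\phi_i=\phi(\cdot\,;y_i)$ is a convex $(1/\gamma)$-smooth loss and $g$ is 1-strongly convex. We write $\kappa=1/(\lambda\gamma)$.

Yang [23] analyzed this tradeoff for the DisDCA algorithm, in which each of $K$ machines updates $m$ dual variables per round. The main theorem there gives $\tilde O(n/(mK)+\kappa)$ rounds, so local work stops helping at $\kappa$ rounds. Acceleration lowers this floor to $\sqrt\kappa$ with total work $\tilde O(n+\sqrt{n\kappa})$ [1]. Reusing a sample of the data gives a lower floor [8], but that method needs a full pass over the data at every step.

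This paper combines the lower floor with the smaller amount of work. The contributions are as follows.

- We present a Distributed Cached Mini-batch Proximal algorithm (DisCMP) and prove the bound in the abstract for the expected duality gap. We assume no randomness of the partition, no similarity between machines and no Lipschitz Hessian.
- We enlarge the region of $m$ and $K$ with linear speed-up. For $\kappa=n$ and $K=n^{1/4}$, DisCMP needs $\tilde O(n^{1/4})$ rounds and polylogarithmically many passes over the data, whereas the bound of [1] is $\tilde O(n^{1/2})$ rounds.
- We prove that the tradeoff is optimal up to logarithms, for $K\ge2$ and $\kappa^{1/3}\le m\le n/K$, in a class of algorithms containing both DisDCA and DisCMP.

## 2 Related Work

The practical variant of DisDCA is an instance of CoCoA+ [14], whose accelerated form takes $\tilde O(\sqrt\kappa)$ rounds [13]. With batch size $mK$, Katyusha [1, Theorem 5.4] takes $\tilde O((n+\sqrt{n\kappa})/(mK)+\sqrt\kappa)$ rounds in the worst case. For general smooth finite sums, $n+\sqrt{n\kappa}$ oracle calls are necessary [21]. So are $\sqrt\kappa$ rounds, under a structural assumption on the algorithm [2]. The hard functions of [2] have Hessians of large trace, which leaves room for improvement on (1).

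A second line of work uses a sample of the whole data set on one machine. DASVRG [11] takes $\tilde O(1+\sqrt{\kappa K/n})$ rounds after an allocation step that supplies every machine with fresh random examples. SPAG [6] uses a subsample at the server as a preconditioner, with guarantees for quadratic losses or losses with a Lipschitz Hessian. Both use full gradients, and their round counts exclude the transfer of the sample. We charge for that transfer.

The closest work is by Jin, Karmarkar, Sidford and Wang [8]. They show that $\tilde O(\sqrt{\kappa/s})$ full gradients and one reused set of $\tilde O(s)$ examples suffice, for $1\le s\le\kappa$. Uploading that set and optimizing over $s$ gives $\tilde O(1+(\kappa/K)^{1/3})$ rounds when computation is free. We regard this endpoint as a consequence of [8]. Our contribution is the bound for limited $m$, which their argument does not provide (see the remark in Section 3.1). Cube-root rates with full-data oracles have also been found recently for matrix games [9] and for nondual geometries [15].

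We build on several known ideas:

- stability analysis of mini-batch proximal steps [3, 19], and such steps with variance reduction [16, 20] or local solvers [17];
- Katyusha's negative momentum [1], with random snapshot times [10];
- Bregman gradient steps [12] with a subsampled reference function [6], and proximal SVRG [22];
- multiplicative stability of Hessians, as in [5], and perceptron-based covers [24];
- reuse of samples through accurate solves [8], implemented here by shared random rounding as in [7].

The lower bound uses the split chain of [2], a random placement in the spirit of [11], and the zero-respecting notion of [4].

## 3 Distributed Cached Mini-Batch Proximal Steps

The dual of (1) is to maximize

$$D(\alpha)=\frac1n\sum_{i=1}^n-\phi_i^*(-\alpha_i)-\lambda g^*(v(\alpha)),\qquad v(\alpha)=\frac1{\lambda n}\sum_{i=1}^n\alpha_ix_i.$$

Let $w_*$ minimize $P$, and define $\alpha(w)$ by $\alpha_i(w)=-\phi_i'(x_i^\top w)$. Norms are Euclidean, and $V_h(w,v)=h(w)-h(v)-\langle\nabla h(v),w-v\rangle$. We use the setting of [23]:

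- Each $\phi_i$ is convex and $(1/\gamma)$-smooth, with $\phi_i\ge0$ and $\phi_i(0)\le1$. Also $\|x_i\|\le1$.
- The function $g:\mathbb R^d\to\mathbb R$ is 1-strongly convex, with $g\ge g(0)=0$. Hence $P(0)-P(w_*)\le1$.
- Each of $K$ workers holds $n/K$ examples, assigned arbitrarily.

Decreasing $\gamma$ if necessary, we assume $\kappa\ge1$.

**Communication.** In one round, each worker visits at most $m$ examples and sends $O(d)$ numbers to a center. The center then computes and broadcasts $O(d)$ numbers. Either the workers' messages are summed (**Reduce**), or up to $q$ workers upload one example each, where $1\le q\le K$. All processes share a random seed.

A star network has $q=K$. The AllReduce operation of [23] already provides $q=1$, because all workers but one can contribute zero.

**Computation.** A visit costs $O(d)$ arithmetic operations and $O(\log(2mK))$ evaluations of $\phi_i$ or $\phi_i'$. In one round the center makes $O(m)$ visits to uploaded examples and $O(m)$ calls to $g$.

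A call evaluates $g$, or minimizes $g(w)+\frac c2\|w\|^2+\langle v,w\rangle$, with $c\ge0$, over a ball or over $\mathbb R^d$. This takes $O(d)$ operations for the squared norm and $O(d\log d)$ for the elastic net. For these regularizers every process therefore does $\tilde O(md)$ work per round, apart from Reduce itself.

### 3.1 DisCMP Algorithm

Multiplying $P$ by $\gamma$, we describe and analyze the algorithm with $\gamma=1$ and $\lambda=1/\kappa$. Put

$$b=mK,\qquad \ell=\log(2ndm\kappa),\qquad T_\star=1+\frac{n+\sqrt{n\kappa}}{b}+\sqrt{\frac\kappa m}+\Big(\frac\kappa q\Big)^{1/3}.$$

The parameters are

$$s=\frac1{24}\min\Big\{\kappa,\ m,\ \frac{b^2}{n},\ (q^2\kappa)^{1/3}\Big\},\quad \mu=\frac1s,\quad\theta=\frac{12s}b,\quad\tau=\sqrt{\frac s\kappa},\quad N=\Big\lceil\frac{2000}\tau\Big\rceil.$$

They satisfy

$$\theta,\tau\le\tfrac12,\qquad N=O(T_\star),\qquad \frac{\theta n}b\le\frac12,\qquad \frac{s^2}b\le\frac sq\le T_\star.\tag{2}$$

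For a scale $\rho>0$, also put

$$\delta=\frac{\rho}{3N\sqrt{1+\mu}},\qquad\beta=\frac1{500mN},\qquad\Lambda=\log\frac{2d(2n+1)}\beta=O(\ell).$$

**Smoothed losses.** Let $\bar\phi_i$ be the piecewise linear interpolant of $\phi_i$ on $\rho\mathbb Z$. Let $\xi$ be uniform on $[-\frac12,\frac12]$. Independently, let $\zeta$ take the integer values $|j|\le\lceil\log_2b\rceil$ with probabilities $\pi_j\propto2^{-|j|}$. Define

$$\psi_i(z)=\mathrm E\,\bar\phi_i(z+\rho\xi+\rho\zeta),\qquad f_i(w)=\psi_i(x_i^\top w),\qquad f=\frac1n\sum_if_i.$$

One visit computes the derivative exactly, since

$$\psi_i'(z)=\frac1\rho\sum_j\pi_j\big[\bar\phi_i(z+\rho j+\rho/2)-\bar\phi_i(z+\rho j-\rho/2)\big].\tag{3}$$

**Subproblems.** A *batch* $B$ is a list of $b$ independent indices, $m$ of them drawn uniformly from each worker. Let $f_B=\frac1b\sum_{i\in B}f_i$. Then $\mathrm Ef_B=f$, and a gradient of $f_B$ takes one round. For a snapshot $\hat a$ and a point $u$, the basic step minimizes

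$$Q(w)=f_B(w)+\langle\nabla f(\hat a)-\nabla f_B(\hat a),w\rangle+\lambda g(w)+\frac\mu2\|w-u\|^2.\tag{4}$$

We solve (4) through a sequence of problems built from a reference batch $C$:

$$\min_{\|w-u\|\le r}\ \mathcal M(w)=Q(w)-V_{f_B}(w,v)+12V_{f_C}(w,v)+6\nu\|w-v\|^2.\tag{5}$$

After division by 12, this is the minimization of $f_C+R$, where $R$ is $\nu$-strongly convex and includes the constraint. Up to a constant, $R$ depends on the data only through $\nabla f(\hat a)$, $\nabla f_B(\hat a)$, $\nabla f_B(v)$ and $\nabla f_C(v)$. Given these vectors, its proximal map is one call to $g$.

**Rounding.** For $U$ uniform on $[0,1)^d$ and $\eta=\delta/\sqrt d$, let $\mathrm{Round}_U(w)_k=\eta\lfloor w_k/\eta+U_k\rfloor$. For fixed $w,w'$,

$$\|\mathrm{Round}_U(w)-w\|\le\delta,\qquad \Pr[\mathrm{Round}_U(w)\ne\mathrm{Round}_U(w')]\le\frac{\|w-w'\|_1}\eta\le\frac{d\|w-w'\|}\delta.\tag{6}$$

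Figure 1 gives the algorithm. The absolute constants $c_0,c_1,c_2,c_3$ are chosen sufficiently large, in this order.

> **DisCMP**
>
> Set $w=0$ and repeat the following stage $\lceil c_0\log(2\kappa/\epsilon)\rceil$ times.
> 1. Compute $G=P(w)-D(\alpha(w))$. Leave the loop if $G=0$.
> 2. For $j=0,\dots,\lceil\log_2(1+\kappa)\rceil$, run **Trial**$(w,\rho)$ with $20\rho^2=2^{-j}G$.
> 3. Among $w$ and the returned points, keep the one with the smallest $P$.
>
> Output $\alpha^T=\alpha(w)$ and $w^T=\nabla g^*(v(\alpha^T))$.
>
> **Trial**$(w_{\rm in},\rho)$
> 1. Draw a batch $C$. Upload a list of $S=\lceil c_2\ell^3(1+s)\rceil$ independent uniform entries of $C$, called the *cache*.
> 2. Set $z_0=\hat w_0=\hat a_0=w_{\rm in}$. For $t=0,\dots,N-1$, draw fresh $B_t,U_t$ and set
>    - $u_t=\tau z_t+\theta\hat a_t+(1-\tau-\theta)\hat w_t$;
>    - $\hat w_{t+1}=\mathrm{Round}_{U_t}(\mathbf{Solve}(B_t,\hat a_t,u_t))$;
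>    - $z_{t+1}=z_t+(\hat w_{t+1}-u_t)/\tau$;
>    - $\hat a_{t+1}=\hat w_t$ with probability $\theta$, and $\hat a_{t+1}=\hat a_t$ otherwise.
>
>    Compute $\nabla f(\hat a_t)$ once for each new snapshot.
> 3. Return one proximal gradient step on $P$, with step size 1, from $\frac1N\sum_{t<N}\hat w_t$.
>
> If the cache runs out or $c_3\ell^3T_\star$ rounds have elapsed, stop and return $w_{\rm in}$.
>
> **Solve**$(B,\hat a,u)$
>
> Rewind the cache. For $r=\rho,2\rho,4\rho,\dots$:
> 1. Set $\nu=\mu+\Lambda r^2/(b\rho^2)$ and $v=u$.
> 2. Repeat $I=\lceil c_1\ell\nu/\mu\rceil$ times: form (5), apply **Epoch** $J=\lceil c_1\ell\rceil$ times in succession starting from $v$, and call the result $v$.
> 3. If $\|v-u\|\le r/2$, return $v$.
>
> **Epoch**$(\omega_0)$
>
> Obtain $\nabla f_C(\omega_0)$ by **Reduce**, and let $M=\lceil6/\nu\rceil+3$. For $k=0,\dots,M-1$, the center reads the next cache entry $i$ and sets
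> $$\omega_{k+1}=\mathrm{prox}_{R/4}\big(\omega_k-\tfrac14[\nabla f_i(\omega_k)-\nabla f_i(\omega_0)+\nabla f_C(\omega_0)]\big).$$
> Return a uniformly random one of $\omega_0,\dots,\omega_{M-1}$.

Figure 1: The DisCMP algorithm.

**Remark:** In [8], all subproblems involve the same finite sum, so one cache is a valid sample for all of them. Here the sum $f_{B_t}$ changes at every step, and the cache is not a sample from it. The reference batch links the two. After smoothing, $f_{B_t}$ and $f_C$ have comparable curvature throughout a ball (Lemma 4), and the cache is a sample from $C$. The comparison weakens with the squared radius, but the squared step lengths have a small sum (Lemma 2).

### 3.2 Convergence Analysis: Computation against Communication

All proofs are in the supplementary materials.

**Theorem 1.** *Under the assumptions above, for all integers $m\ge1$ and $1\le q\le K$ and all $\epsilon\in(0,1]$, DisCMP attains $\mathrm E[P(w^T)-D(\alpha^T)]\le\epsilon$ within*

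$$T=O\left(\ell^4\left(1+\frac{n+\sqrt{n\kappa}}{mK}+\sqrt{\frac\kappa m}+\Big(\frac\kappa q\Big)^{1/3}\right)\log\frac{2\kappa}\epsilon\right)$$

*rounds, including those spent on uploads.*

**Remark:** The table compares worst-case bounds, omitting logarithms and additive constants. The third row implements [8] in the present model with a cache of size $s$. Both examples have $\kappa=n$. Example A has $K=O(1)$ and $m=n^{2/3}$. Example B has $q=K=n^{1/4}$ and $m=n^{1/2}$.

| Method | Rounds | A | B |
|---|---|---|---|
| DisDCA [23] | $n/b+\kappa$ | $n$ | $n$ |
| Katyusha [1] | $(n+\sqrt{n\kappa})/b+\sqrt\kappa$ | $n^{1/2}$ | $n^{1/2}$ |
| Sample reuse [8] | $\min_{1\le s\le\kappa}\{s/q+\sqrt{\kappa/s}\,(1+n/b+s/m)\}$ | $n^{5/9}$ | $n^{5/12}$ |
| **Theorem 1** | $(n+\sqrt{n\kappa})/b+\sqrt{\kappa/m}+(\kappa/q)^{1/3}$ | $n^{1/3}$ | $n^{1/4}$ |

**The effective region.** Let $W=n+\sqrt{n\kappa}$. Each process makes $O(mT)$ visits. This is $\tilde O(W/K)$, a linear speed-up over accelerated sequential methods, whenever

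$$mK\le W\min\Big\{1,\ \Big(\frac q\kappa\Big)^{1/3},\ \frac W{K\kappa}\Big\}.$$

For $\kappa=n$, the first term of the bound in [23] dominates only for $mK=O(1)$, and that of [1] dominates for $mK=O(n^{1/2})$. Theorem 1 extends this range to $n^{2/3}$ with AllReduce alone when $K\le n^{1/3}$, and to $n^{3/4}$ in a star with $K=n^{1/4}$.

The result carries over to non-smooth losses such as the hinge loss.

**Theorem 2.** *Suppose the losses are $L$-Lipschitz instead of smooth. Run DisCMP with accuracy $\epsilon/2$ on their Moreau envelopes with parameter $\epsilon/L^2$. Then the conclusion of Theorem 1 holds for the original duality gap, with $\kappa=\max\{1,L^2/(\lambda\epsilon)\}$.*

### 3.3 A Matching Lower Bound

Consider ridge regression, with $\phi_i(z)=\frac12(z-y_i)^2$, $y_i\in\{0,1\}$, $g=\frac12\|\cdot\|^2$, $\lambda=1/\kappa$ and $d=n$.

**Definition 1.** *In a zero-respecting protocol, each of the $K+1$ processes has a set of active coordinates, initially empty. An example is silent for a process if $y_i=0$ and $x_i$ vanishes on that set. Visiting a silent example reveals only that it is silent. Visiting any other example reveals it and activates its support.*

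*In each round, every process visits at most $m$ examples that it holds. All revealed information and active coordinates are then shared. After that, at most $q$ examples are copied to all processes, without being revealed by the copying. Choices may be randomized and may depend on everything revealed to the process. The output is supported on active coordinates.*

A silent example has zero gradient at every vector supported on the active coordinates. Thus DisDCA and mini-batch Katyusha belong to this class. So does DisCMP, at the cost of a constant factor in rounds: $\psi_i'(0)=0$ when $y_i=0$, and its rounding and proximal steps create no new nonzero coordinates.

**Theorem 3.** *Let $K\ge2$, $1\le q\le K$ and $1\le\kappa^{1/3}\le m\le n/K$. Suppose a zero-respecting protocol with $T$ rounds attains $\mathrm E[P(w)-P(w_*)]\le1/(40\kappa n^2)$ on every such ridge regression instance. Then $T=\Omega(T_\star/\log^2n)$.*

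## 4 Conclusions

We have shown that a reused cache can lower the communication of accelerated mini-batch methods by a polynomial factor while keeping their total work up to logarithms. The resulting tradeoff is nearly optimal among zero-respecting protocols in the range of Theorem 3. We do not claim optimality for unrestricted protocols or outside that range. The constants and the factor $\ell^4$ have not been optimized, and the algorithm has not been tested empirically.

---

# Supplementary Materials

## 1 Proof of Theorem 1 and Theorem 2

We first prove six lemmas about a single trial. We use the standard inequalities, valid for convex 1-smooth $h$,

$$\tfrac12\|\nabla h(w)-\nabla h(v)\|^2\le V_h(w,v)\le\tfrac12\|w-v\|^2.\tag{7}$$

**Lemma 1 (smoothing).** *Each $\psi_i$ is convex and 1-smooth, and $\phi_i\le\psi_i\le\phi_i+3\rho^2$. The right derivative $\psi_i''$ of $\psi_i'$ satisfies $\psi_i''(z)\le2\psi_i''(z')+1/b$ whenever $|z-z'|\le\rho$.*

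*Proof.* Drop the index $i$. Interpolation gives $\phi\le\bar\phi\le\phi+\rho^2/8$. The variable $\xi+\zeta$ has mean zero and variance at most $1/12+4$. Jensen's inequality and smoothness now give the bounds on $\psi$.

Let $e_k=[\phi((k+1)\rho)-2\phi(k\rho)+\phi((k-1)\rho)]/\rho^2\in[0,1]$. By (3), $\psi'$ is continuous, and on the cell $[(k-\frac12)\rho,(k+\frac12)\rho)$ it has slope $h_k=\sum_j\pi_je_{k+j}\in[0,1]$.

Neighboring weights $\pi_j$ differ by a factor of 2, and each extreme weight is at most $1/b$. Hence $h_{k\pm1}\le2h_k+1/b$. Points at distance at most $\rho$ lie in equal or adjacent cells. $\square$

Let $F=f+\lambda g$, let $w^\circ$ be its minimizer, and put $\Delta(w)=F(w)-F(w^\circ)$.

The *ideal run* is step 2 of Trial with Solve replaced by the exact minimizer $w_{t+1}$ of (4), and with no limit on rounds. It does not depend on $C$ or on the cache. In this run let $w_0=a_0=w_{\rm in}$. Let $a_{t+1}=w_t$ when the snapshot is renewed, and $a_{t+1}=a_t$ otherwise. By (6), $\|\hat w_t-w_t\|\le\delta$ and $\|\hat a_t-a_t\|\le\delta$. Put $\sigma_t=\|w_{t+1}-u_t\|$.

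**Lemma 2 (the ideal run).** *If $P(w_{\rm in})-P(w_*)\le20\rho^2$, then*

$$\mathrm E\sum_{t<N}\Big[\tau\Delta(w_t)+\frac\mu2\sigma_t^2\Big]\le200\rho^2.$$

*Proof.* Condition on the history before step $t$, and write $B=B_t=(i_1,\dots,i_b)$. Define

$$\chi_i=f_i-\langle\nabla f_i(\hat a_t),\cdot\rangle,\qquad F_B=\frac1b\sum_j\chi_{i_j}+\langle\nabla f(\hat a_t),\cdot\rangle+\lambda g.$$

Then $\mathrm EF_B=F$ and $Q=F_B+\frac\mu2\|\cdot-u_t\|^2$.

*Stability.* Replace $i_j$ by an independent copy $i_j'$ from the same worker, and let $w^{(j)}$ be the new minimizer. The variables $A_j=\|\nabla\chi_{i_j}(w_{t+1})\|$ and $A_j'=\|\nabla\chi_{i_j'}(w^{(j)})\|$ have the same law.

The common part $Q-\chi_{i_j}/b$ of the two objectives is $\mu$-strongly convex. It has subgradients of norms $A_j/b$ and $A_j'/b$ at the two minimizers. Hence $\|w^{(j)}-w_{t+1}\|\le(A_j+A_j')/(\mu b)$. Exchanging $i_j$ and $i_j'$, and then using smoothness and $\mu b\ge24$, we obtain

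$$\begin{aligned}\mathrm E[F(w_{t+1})-F_B(w_{t+1})]&=\frac1b\sum_j\mathrm E[\chi_{i_j}(w^{(j)})-\chi_{i_j}(w_{t+1})]\\&\le\Big(\frac2{\mu b}+\frac2{(\mu b)^2}\Big)\frac1b\sum_j\mathrm EA_j^2\ \le\ \frac\theta{4b}\sum_j\mathrm EA_j^2.\end{aligned}$$

By (7) and $\|\hat a_t-a_t\|\le\delta$, we have $A_j^2\le4V_{f_{i_j}}(a_t,w_{t+1})+2\delta^2$. Thus

$$\mathrm EF(w_{t+1})\le\mathrm E\big[F_B(w_{t+1})+\theta V_{f_B}(a_t,w_{t+1})\big]+\delta^2.\tag{8}$$

*One step.* Optimality of $w_{t+1}$ gives, for every $w$,

$$F_B(w)\ge F_B(w_{t+1})+\mu\langle u_t-w_{t+1},w-w_{t+1}\rangle+V_{f_B}(w,w_{t+1}).$$

Average this over $w=w^\circ,a_t,w_t$ with weights $\tau,\theta,1-\tau-\theta$, and let $v_t=\tau w^\circ+\theta a_t+(1-\tau-\theta)w_t$. These three points do not depend on $B$. The divergence at $a_t$ cancels the one in (8), and the other two are nonnegative. Expanding the inner product into squared distances gives

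$$\begin{aligned}&\mathrm E\Big[\Delta(w_{t+1})+\frac\mu2\|w_{t+1}-v_t\|^2+\frac\mu2\sigma_t^2\Big]\\&\qquad\le\theta\Delta(a_t)+(1-\tau-\theta)\Delta(w_t)+\frac\mu2\|u_t-v_t\|^2+\delta^2.\end{aligned}\tag{9}$$

*Summation.* Define $\hat v_t$ like $v_t$, using $\hat a_t$ and $\hat w_t$. Then $\|\hat v_t-v_t\|\le\delta$, and the updates imply

$$\hat w_{t+1}-\hat v_t=\tau(z_{t+1}-w^\circ)=u_{t+1}-\hat v_{t+1}.$$

Consequently

$$\|u_{t+1}-v_{t+1}\|^2\le(\|w_{t+1}-v_t\|+3\delta)^2\le\Big(1+\frac1N\Big)\big(\|w_{t+1}-v_t\|^2+9N\delta^2\big).$$

Let $\Phi_t=\Delta(w_t)+\Delta(a_t)+\frac\mu2\|u_t-v_t\|^2$. Add $\mathrm E\Delta(a_{t+1})=\theta\Delta(w_t)+(1-\theta)\Delta(a_t)$ to (9) and take full expectations:

$$\frac{\mathrm E\Phi_{t+1}}{1+1/N}+\mathrm E\Big[\tau\Delta(w_t)+\frac\mu2\sigma_t^2\Big]\le\mathrm E\Phi_t+\Big(1+\frac92\mu N\Big)\delta^2.$$

The last term is at most $\rho^2/N$. Multiplying by $(1+1/N)^{-t}$ and summing bounds the quantity in the lemma by $e(\Phi_0+\rho^2)$.

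Finally, $\frac\mu2\|u_0-v_0\|^2=\frac\lambda2\|w_0-w^\circ\|^2\le\Delta(w_0)$, and $\Delta(w_0)\le23\rho^2$ by Lemma 1. So $\Phi_0\le69\rho^2$, and $70e<200$. $\square$

**Lemma 3 (epochs).** *Fix $C$ and a problem (5), with minimizer $v^\dagger$. After $J$ epochs from $v$ with independent uniform entries of $C$, the result $v^+$ satisfies*

$$\mathrm E\|v^+-v^\dagger\|^2\le3^{-J}(1+1/\nu)\|v-v^\dagger\|^2.$$

*Proof.* Let $Y(w)=\frac1b\sum_{i\in C}\|\nabla f_i(w)-\nabla f_i(v^\dagger)\|^2$. By (7),

$$Y(w)\le\langle\nabla f_C(w)-\nabla f_C(v^\dagger),w-v^\dagger\rangle\le\|w-v^\dagger\|^2.$$

The gradient estimate at $\omega_k$ is unbiased, and its mean squared distance from $\nabla f_C(v^\dagger)$ is at most $2Y(\omega_k)+2Y(\omega_0)$. The map $\mathrm{prox}_{R/4}$ is $(1+\nu/4)^{-1}$-Lipschitz and sends $v^\dagger-\frac14\nabla f_C(v^\dagger)$ to $v^\dagger$. Given $\omega_0$, the quantities $E_k=\mathrm E\|\omega_k-v^\dagger\|^2$ therefore satisfy

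$$(1+\nu/2)E_{k+1}\le E_k-\tfrac38\mathrm EY(\omega_k)+\tfrac18Y(\omega_0).$$

Put $\Omega(w)=\frac\nu2\|w-v^\dagger\|^2+\frac38Y(w)$. Summing over $k<M$ and using $M\ge6/\nu+3$ gives

$$\frac1M\sum_{k<M}\mathrm E\Omega(\omega_k)\le\frac{1+\nu/2}ME_0+\frac18Y(\omega_0)\le\frac13\Omega(\omega_0).$$

Iterate $J$ times and use $\frac\nu2\|w-v^\dagger\|^2\le\Omega(w)\le\frac{\nu+1}2\|w-v^\dagger\|^2$. $\square$

**Lemma 4 (two batches are comparable on a ball).** *Fix $u$ and $r\ge\rho$, and let $\nu\ge\Lambda r^2/(b\rho^2)$. For independent batches $B,C$, with probability at least $1-\beta$, all $w,v$ within distance $r$ of $u$ satisfy*

$$V_{f_B}(w,v)\le12V_{f_C}(w,v)+6\nu\|w-v\|^2,\tag{10}$$

*as well as the same inequality with $B$ and $C$ exchanged.*

*Proof.* Let $\mathcal N$ consist of $u$ plus sums of at most $r^2/\rho^2$ vectors of the form $\pm\rho x_i$. Then $|\mathcal N|\le(2n+1)^{r^2/\rho^2}$.

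Every $w$ in the ball has a point $w'\in\mathcal N$ with $\max_i|x_i^\top(w-w')|\le\rho$. To find it, start at $w'=u$. While some $i$ violates the inequality, add $\rho\,\mathrm{sign}(x_i^\top(w-w'))x_i$ to $w'$. Each addition decreases $\|w-w'\|^2$ by more than $\rho^2$, so there are at most $r^2/\rho^2$ additions.

Let $H_B(w)=\frac1b\sum_{i\in B}\psi_i''(x_i^\top w)x_ix_i^\top$. We use two facts from [18, Lemmas 3.4 and 5.8]:

- Independent symmetric random matrices satisfy $\mathrm E\,\mathrm{tr}\exp(\sum_jX_j)\le\mathrm{tr}\exp(\sum_j\log\mathrm Ee^{X_j})$.
- If $0\preceq Z\preceq\mathrm{Id}$, then $\log\mathrm Ee^{cZ}\preceq(e^c-1)\mathrm EZ$ for every real $c$.

For fixed $w'$ we have $\mathrm EH_B(w')=\mathrm EH_C(w')$. Since $e^{1/3}+e^{-1}<2$, the two facts give

$$\mathrm E\,\mathrm{tr}\exp\big(\tfrac b3H_B(w')-bH_C(w')\big)\le d.$$

Put $t=\Lambda r^2/\rho^2\ge2$. By Markov's inequality, $H_B(w')\preceq3H_C(w')+(3t/b)\mathrm{Id}$ except with probability $de^{-t}$. A union bound over $\mathcal N$ and both orders of $B,C$ has total failure probability at most $2d|\mathcal N|e^{-t}\le\beta$.

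Outside that event, two applications of Lemma 1 give, throughout the ball,

$$H_B(w)\preceq2H_B(w')+\frac1b\mathrm{Id}\preceq6H_C(w')+\frac{6t+1}b\mathrm{Id}\preceq12H_C(w)+\frac{6t+7}b\mathrm{Id}.$$

Here $(6t+7)/b\le12\nu$. Taylor's formula along the segment from $v$ to $w$ gives (10). The other direction is symmetric. $\square$

**Lemma 5 (Solve).** *Fix $u$ and $\hat a$. Draw independent batches $B,C$ and an unlimited cache from $C$. Let $w^+$ minimize (4), and let $\sigma=\|w^+-u\|$. Outside an event of probability at most $22m\beta$, the following holds. If $\sigma^2\le4000s\rho^2$, then Solve returns a point within $\beta\delta/d$ of $w^+$, reads $O(\ell^3(1+s))$ cache entries, and takes*

$$O\Big(\ell^3\Big(1+\frac{s\sigma^2}{b\rho^2}\Big)\Big)$$

*rounds.*

*Proof.* Consider the radii $r=2^k\rho\le512\rho\sqrt{1+s}$, with $k\ge0$. Their number is $O(\ell)$ and is also at most $10+s\le11m$. Each uses its own predetermined segment of the cache, so we may analyze all of them whether or not Solve reaches them.

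*One radius.* Condition on $B,C$ for which Lemma 4 holds at radius $r$. Let $v^\circ$ minimize $Q$ on the ball, and put

$$h=f_C+\frac\nu2\|\cdot\|^2,\qquad\Psi(v)=12V_h(v^\circ,v)+\frac\mu2\|v^\circ-v\|^2.$$

Let $v^\dagger$ solve (5) at the current point $v$. The function $\mathcal M-12h$ is $\mu$-strongly convex, so $\mathcal M(v^\circ)\ge\mathcal M(v^\dagger)+\Psi(v^\dagger)$. By (10), $\mathcal M(v^\dagger)\ge Q(v^\dagger)\ge Q(v^\circ)$. Therefore

$$\Psi(v^\dagger)\le\Psi(v)-\Big[V_{f_B}(v^\circ,v)+\frac\mu2\|v^\circ-v\|^2\Big].$$

The reverse form of (10) gives $\Psi(v)\le144V_{f_B}(v^\circ,v)+\frac{157\nu}2\|v^\circ-v\|^2$. Since $\nu\ge\mu$, it follows that

$$\Psi(v^\dagger)\le\Big(1-\frac\mu{157\nu}\Big)\Psi(v).\tag{11}$$

We now account for inexact solutions of (5). All iterates lie in the ball, and $h$ is $(1+\nu)$-smooth. The identity

$$V_h(v^\circ,v')-V_h(v^\circ,v)=V_h(v,v')+\langle\nabla h(v)-\nabla h(v'),v^\circ-v\rangle$$

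shows that $\Psi$ is $38(1+\nu)r$-Lipschitz on the ball. Each iteration reads cache entries not yet used in this call. Hence Lemma 3 gives $\mathrm E\|v^+-v^\dagger\|\le2r\sqrt{3^{-J}(1+1/\nu)}$.

Moreover, $\Psi(u)\le7(1+\nu)r^2$ and $\Psi(v)\ge6\nu\|v-v^\circ\|^2$. Iterating (11) with these errors, the final point $v_r$ satisfies

$$\mathrm E\|v_r-v^\circ\|^2\le\Big(1+\frac1\nu\Big)r^2\Big[2e^{-I\mu/(157\nu)}+2000\,\frac\nu\mu\sqrt{3^{-J}(1+1/\nu)}\Big].$$

Let $\delta_0=\beta\delta/d\le\rho/4$. Each of $1/\nu$, $\nu/\mu$, $r/\delta_0$ and $1/\beta$ is at most $e^{O(\ell)}$. For large enough $c_1$, the right side is thus at most $\beta\delta_0^2$.

By Markov's inequality and Lemma 4, $\|v_r-v^\circ\|\le\delta_0$ fails with probability at most $2\beta$. So it holds at all the radii considered, except with probability $22m\beta$. Assume this from now on.

*Stopping.* If Solve stops at radius $r$, then $\|v^\circ-u\|\le3r/4$. Thus $v^\circ$ is interior and equals $w^+$. Conversely, the stopping test succeeds when $r\ge4\sigma$. The last radius is therefore at most $\max\{\rho,8\sigma\}$, which lies in the range considered.

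*Cost.* Radius $r$ takes $O(IJ)=O(\ell^2s\nu)$ rounds and reads $IJM=O(\ell^2(s+s\nu))$ entries. Summing a geometric series over the radii used, and using $s\le b$, gives

$$\sum_rs\nu=O\Big(\ell\Big(1+\frac{s\sigma^2}{b\rho^2}\Big)\Big)=O(\ell(1+s)).$$

Both cost bounds follow. $\square$

**Lemma 6 (Trial).** *If $P(w_{\rm in})-P(w_*)\le20\rho^2$, then with probability at least $3/4$ the output of Trial satisfies $P(w_{\rm out})-P(w_*)\le5\rho^2$.*

*Proof.* Couple the actual and ideal runs through the same $B_t$, $U_t$ and snapshot coins. View the cache as the beginning of an unlimited list. We define three events in terms of the ideal run.

(i) By Lemma 2 and Markov's inequality, with probability at least $0.9$,

$$\frac1N\sum_{t<N}\Delta(w_t)\le\rho^2,\qquad\sum_{t<N}\sigma_t^2\le4000s\rho^2.\tag{12}$$

(ii) For each $t$, apply Solve to the *ideal* input $(B_t,\hat a_t,u_t)$, using the internal coins of the actual $t$-th call. The ideal pair $(\hat a_t,u_t)$ is independent of $B_t$, $C$, the cache and those coins, so Lemma 5 applies. The shift $U_t$ is independent of both the result and $w_{t+1}$, so (6) applies too.

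Take a union bound over $t$, which needs no independence between calls. Except with probability $N(22m+1)\beta\le0.05$, every call with $\sigma_t^2\le4000s\rho^2$ obeys the cost bounds of Lemma 5, and its rounded result equals the ideal $\hat w_{t+1}$.

(iii) By (2), snapshot gradients take at most $(1+\theta N)(1+n/b)=O(T_\star)$ rounds in expectation.

If worker $k$ holds $S_k$ cache entries, greedy scheduling uploads them in at most $S/q+\max_kS_k$ rounds. Each $S_k$ is binomial with mean $S/K$, so

$$\mathrm E\max_kS_k\le\log\sum_k\mathrm Ee^{S_k}\le\log K+2S/K.$$

By (2) and Markov's inequality, snapshots and uploads together take $O(\ell^3T_\star)$ rounds with probability at least $0.9$.

All three events hold with probability at least $3/4$. In that case induction on $t$ shows that the actual and ideal runs coincide unless the trial is stopped. For large enough $c_2$, no call exhausts the cache. By (12) and (2), the calls to Solve take

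$$O\big(\ell^3(N+s^2/b)\big)=O(\ell^3T_\star)$$

rounds in total, and the final gradient takes $\lceil n/b\rceil$. For large enough $c_3$, the trial is therefore not stopped.

Let $\bar w=\frac1N\sum_{t<N}w_t$. The final proximal gradient step starts within $\delta$ of $\bar w$, so $P(w_{\rm out})\le P(\bar w)+\delta^2/2$. By Lemma 1, convexity and (12),

$$P(\bar w)\le F(\bar w)\le F(w^\circ)+\rho^2\le P(w_*)+4\rho^2.$$

Since $\delta\le\rho$, the claim follows. $\square$

### 1.1 Proof of Theorem 1

Write $\varepsilon(w)=P(w)-P(w_*)$ and $\mathcal L(w)=\frac1n\sum_i\phi_i(x_i^\top w)$. The Fenchel equality gives

$$D(\alpha(w))=\min_{w'}\big\{\mathcal L(w)+\langle\nabla\mathcal L(w),w'-w\rangle+\lambda g(w')\big\},\tag{13}$$

with minimizer $\tilde w=\nabla g^*(v(\alpha(w)))$. In particular, one pass computes $G=P(w)-D(\alpha(w))$.

For $t\in[0,1]$, smoothness and strong convexity give

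$$P(w+t(\tilde w-w))\le P(w)-tG+\tfrac12\big(t^2-\lambda t(1-t)\big)\|\tilde w-w\|^2.$$

Taking $t=1/(1+\kappa)$ and using weak duality yields $G/(1+\kappa)\le\varepsilon(w)\le G$.

Hence one trial in each stage has $10\rho^2\le\varepsilon(w)\le20\rho^2$. By Lemma 6, it halves the error with probability at least $3/4$. A stage never increases the error, so it multiplies the expected error by at most $5/8$.

The map $\nabla g^*$ is 1-Lipschitz and $v(\alpha(w))=-\kappa\nabla\mathcal L(w)$. Thus $\|\tilde w-w_*\|\le\kappa\|w-w_*\|$, and (13) gives

$$P(\tilde w)-D(\alpha(w))=V_{\mathcal L}(\tilde w,w)\le\tfrac12(1+\kappa)^2\|w-w_*\|^2\le\kappa(1+\kappa)^2\varepsilon(w).$$

After $\lceil c_0\log(2\kappa/\epsilon)\rceil$ stages, the expected gap is at most $\epsilon\,\varepsilon(0)$. This inequality is invariant under rescaling of $P$, and $\varepsilon(0)\le1$ in the original scale.

A stage has $O(\ell)$ trials and objective evaluations, each taking $O(\ell^3T_\star)$ rounds. This proves the round bound. Finally, the center runs at most one epoch per round, and an epoch has $M\le6s+4=O(m)$ steps. The algorithm therefore respects the computation model. $\square$

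### 1.2 Proof of Theorem 2

Let $\gamma=\epsilon/L^2$ and $\phi_i^\gamma(z)=\min_{z'}\{\phi_i(z')+(z-z')^2/(2\gamma)\}$. This function is convex and $(1/\gamma)$-smooth, and $0\le\phi_i^\gamma\le\phi_i\le\phi_i^\gamma+\epsilon/2$. In particular $(\phi_i^\gamma)^*\ge\phi_i^*$.

The smoothed objectives therefore satisfy $P\le P_\gamma+\epsilon/2$ and $D\ge D_\gamma$. Theorem 1 with accuracy $\epsilon/2$ completes the proof. $\square$

## 2 Proof of Theorem 3

**Chains.** Let $\mathbf e_j$ denote the coordinate vectors, and fix a length $H\le n$. Link 1 is the example $(\mathbf e_1,1)$. For $2\le j\le H$, link $j$ is $((\mathbf e_{j-1}-\mathbf e_j)/\sqrt2,0)$. Every example will be a link or the null example $(0,0)$.

An active set is then always a prefix $\{1,\dots,j\}$, and only a visit to link $j+1$ extends it. Let $a_j$ be the fraction of examples equal to link $j$. Call an instance *good* if $a_1>0$ and either $H=1$ or $\min_ja_j\ge4\lambda H^2$.

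We claim that $w_{*,H}\ge1/(2n)$ on a good instance. If $H=1$, then $w_{*,1}=a_1/(a_1+\lambda)\ge1/(n+1)$.

If $H\ge2$, clipping the coordinates to $[0,1]$ cannot increase $P$, so $w_*\in[0,1]^d$. Summing the optimality conditions over coordinates $j,\dots,H$ gives

$$a_1(1-w_{*,1})\le\lambda H,\qquad\frac{a_j}2(w_{*,j-1}-w_{*,j})\le\lambda H\quad(j\ge2).$$

Each of these $H$ differences is at most $1/(2H)$, so $w_{*,H}\ge1/2$. This proves the claim.

An output with $w_H=0$ thus has error at least $1/(8\kappa n^2)$. On every good instance, the protocol must therefore activate coordinate $H$ with probability at least $4/5$. In particular $T\ge1$.

**Random placement.** Let $p_0=24\log(8n)/n$. If $p_0>1/2$, then $n$ is bounded by an absolute constant. So is $T_\star$, because $\kappa\le n^3$, and the theorem follows.

Otherwise take $p\in[p_0,1/2]$ and

$$H=\max\Big\{1,\Big\lfloor\min\Big(\sqrt{p\kappa/24},\ \frac1{2p}\Big)\Big\rfloor\Big\},$$

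so that $Hp\le1/2$. Draw the examples independently. An example on worker $k$ equals link $j$ with probability $p$ for each $j\equiv k\pmod2$, and is null otherwise.

Workers of each parity hold at least $n/3$ examples. The Chernoff bound gives $\Pr[a_j<p/6]\le e^{-np/24}\le1/(8n)$. So the instance is good with probability at least $7/8$, and the final active prefix has expected length at least $0.7H$.

Fix the protocol's random bits. Condition on the history shared at the start of a round, together with one process's subsequent visits. Every answer concerns a single example, so this conditioning is a product event. An unrevealed example is known only not to be one of an initial segment of links, an event of prior probability at least $1/2$. Hence it equals any specified link with conditional probability at most $2p$. The same holds given the shared history at the end of a round.

**Limited computation.** Revealed examples cannot extend the prefix. The gain $X$ of one process in one round therefore has conditional moments $\mathrm EX\le2pm$ and $\mathrm Ee^X\le e^{4pm}$. The shared prefix grows by the largest of $K+1$ such gains. Bounding this maximum by the sum, or by the logarithm of the sum of exponentials, gives

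$$0.7H\le T\min\{4pmK,\ \log(2K)+4pm\}.\tag{14}$$

**Limited uploads.** A worker's original examples contain links of one parity only, and the center has no original examples. A process that gains $X$ links in a round thus uses at least $(X-1)/2$ copied examples. Each was non-null and unrevealed when it was copied, and different links require different examples.

Let $Z$ count the copied examples that were non-null and unrevealed. The final prefix has length at most $T+2Z$, and $\mathrm EZ\le2HpqT$. Hence

$$0.7H\le T(1+4Hpq).\tag{15}$$

**Choice of $p$.** We make three choices.

- Take $p=p_0$. Since $\kappa\le n^3$, the first bound in (14) gives
$$T=\Omega\Big(\frac{n+\sqrt{n\kappa}}{mK\log^2n}\Big).$$
- Take $p=\max\{p_0,1/(2m)\}$. Then $pm=O(\log n)$, and $m^3\ge\kappa$ implies $H=\Omega(\sqrt{\kappa/m}/\log n)$. The second bound in (14) gives $T=\Omega(\sqrt{\kappa/m}/\log^2n)$.
- Take $p=\max\{p_0,\frac12(q^2\kappa)^{-1/3}\}$. Since $(q^2\kappa)^{1/3}\le Km\le n$, we have $p=O((q^2\kappa)^{-1/3}\log n)$. Then (15) gives
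$$T=\Omega\Big(\min\Big\{\sqrt{p\kappa},\frac1{pq}\Big\}\Big)=\Omega\Big(\frac{(\kappa/q)^{1/3}}{\log n}\Big).$$

Together with $T\ge1$, these bounds give $T=\Omega(T_\star/\log^2n)$. $\square$
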